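# Exact Stability Conditions for Hogwild Gaussian Gibbs Sampling End at Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Hogwild Gibbs sampling is known to be stable when the precision matrix is strictly generalized diagonally dominant. For a fixed partition and bounded schedules of local sweeps, we sharpen this condition to an exact test for weakly dominant models. We then show that no exact test exists once the off-diagonal row sums may exceed the diagonal by a factor $1+\varepsilon$: stability under all bounded schedules is undecidable for rational models with 840 variables on three processors. Stability under all partitions into intervals and all constant, processor-dependent sweep counts is also undecidable, in some fixed dimension. Finally, we determine exactly which sets of constant sweep counts can be the stable ones for a rational model on three or more processors.

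## 1 Introduction

A simple way to parallelize a Gibbs sampler is to divide the variables among processors, let each processor run several sweeps on its own, and exchange values only between these rounds. This strategy, called Hogwild Gibbs sampling, can diverge even on a Gaussian target. Johnson, Saunderson and Willsky [1, 2] proved that it is stable whenever the precision matrix is strictly generalized diagonally dominant. Their guarantee covers every partition and number of local sweeps [1, Theorem 7.6.6], and every bounded time-varying schedule [1, Theorem 7.6.7].

They also observed numerically that additional sweeps can either help or hurt, and remarked that general conditions seem hard to find. One might still hope for a checkable necessary and sufficient condition, at least for well-conditioned models that are nearly dominant.

The main contribution of this paper is a construction that rules this out. We show that an arbitrary small rational matrix can be embedded exactly in the Gibbs sweep of a nearly independent Gaussian. Coupling such sweeps across processors makes stability depend on the answer to an arbitrary computation. The resulting models have unit diagonal, off-diagonal absolute row sums at most $1+\varepsilon$, and condition number at most $4+O(\varepsilon)$. The slack is necessary, since for $\varepsilon=0$ and a fixed partition we give a simple exact test.

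Section 2 discusses related work and Section 3 recalls the decision problems we use. Section 4 defines the sampler and Section 5 gives the embedding. Sections 6 and 7 treat constant and time-varying schedules.

## 2 Related work

The closest work is [1, 2], which identifies the mean of the sampler with a two-stage linear solver. Such solvers converge for H-matrices [3], and for sufficiently many inner iterations when both splittings converge [4]. Further sufficient conditions for positive definite systems appear in [5, 6]. For iterations with adversarial delays, Chazan and Miranker [7] showed that strict generalized dominance is also necessary. Their adversary is not restricted to synchronized rounds, and we will see that this restriction changes the answer. Later analyses of asynchronous Gibbs sampling bound bias and mixing for discrete models under Dobrushin's condition [8, 9]. We know of no published classification of stable sweep counts, or undecidability result, for the sampler of [1].

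Our reductions borrow two encodings. Writing polynomials as products of matrix powers follows Bell et al. [10]. Adding a restart matrix to a probabilistic automaton is due to Blondel and Tsitsiklis [11], who proved that boundedness of matrix products is undecidable. A recent preprint [12] transfers their result to continuous time, and our Section 7.2 also uses a continuous-time limit. In those problems the matrices may be chosen freely. Here they must all be generated by Gibbs sweeps on one symmetric, nearly dominant matrix.

## 3 Decision problem background

Write $\mathbb N=\{1,2,\dots\}$. Let $\mathcal F_K$ be the set of functions on $\mathbb N^K$ of the form
$$f(q)=c^{\mathsf T}M_K^{q_K}\cdots M_1^{q_1}b,\qquad b,c\in\mathbb Q^d,\quad M_k\in\mathbb Q^{d\times d}. \tag{3.1}$$
We call $d$ the size of the representation. Direct sums and Kronecker products show that $\mathcal F_K$ is effectively closed under sums and products. Using Jordan blocks, it contains every rational polynomial and the indicator of every point.

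The *Positivity Problem* for linear recurrences asks whether a given $f\in\mathcal F_1$ is everywhere nonnegative. Ouaknine and Worrell [13] showed that an algorithm for recurrences of order six would settle open problems in Diophantine approximation. A recent preprint gives an algorithm for recurrences without repeated characteristic roots [14].

We use two undecidability theorems.

**Fact 3.1 (Matiyasevich; see Jones [15]).** *There is an integer polynomial $\Phi$ such that the set of $a\in\mathbb N$ for which $\Phi(a,y_1,\dots,y_9)=0$ has a solution in nonnegative integers is undecidable.*

**Fact 3.2 (Rote [16, Theorem 1(a)]).** *Given rational column-stochastic $7\times7$ matrices $P_1,\dots,P_4$, a rational probability vector $\pi$ and a coordinate vector $e$, it is undecidable whether some product $P$ of these matrices, possibly empty, satisfies $e^{\mathsf T}P\pi>1/7$.*

## 4 Hogwild Gibbs model

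The target has an $n\times n$ precision matrix $J\succ0$ with diagonal part $D$. As in [1], a partition divides $\{1,\dots,n\}$ into $K$ intervals, one per processor. In an outer iteration with *count vector* $q\in\mathbb N^K$, processor $k$ performs $q_k$ ordered Gibbs sweeps of its variables. It uses the other processors' values from the start of that iteration.

Split $J=D_{\rm bd}-A$ into its block-diagonal and remaining parts. Split $D_{\rm bd}=B-C$ into lower triangular and strictly upper triangular parts. Put
$$H=B^{-1}C,\qquad T_{\rm bl}=D_{\rm bd}^{-1}A.$$
We have $\rho(H)<1$, because Gauss–Seidel converges on positive definite systems. For a block-diagonal matrix such as $H$, we write $H^q=\operatorname{diag}(H_k^{q_k})$. The linear part of an outer iteration is [1, (7.6.4)]
$$T_q=T_{\rm bl}+H^q(I-T_{\rm bl})=I-W_qJ,\qquad W_q=\operatorname{diag}\Big(\sum_{j=0}^{q_k-1}H_k^jB_k^{-1}\Big). \tag{4.1}$$

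A *schedule* is a sequence $q(1),q(2),\dots$ of count vectors. It is *stable* if there are $c<\infty$ and $\beta<1$ with
$$\|T_{q(t)}\cdots T_{q(s+1)}\|\le c\beta^{t-s}\qquad\text{for all }t>s.$$
The sampler's mean then converges to the target mean and its covariance stays bounded. A constant schedule is stable exactly when $\rho(T_q)<1$, and we call the set of such $q$ the *stable set*. Unmarked norms are Euclidean or spectral.

We call $J$ *weakly dominant* if some entrywise positive $r$ satisfies $\sum_{j\ne i}r_j|J_{ij}|\le r_iJ_{ii}$ for all $i$. The hypothesis of [1] is the strict version of this inequality.

Fix any rational $\varepsilon\in(0,\frac12)$. Let $\mathcal M_\varepsilon$ be the class of rational symmetric matrices with
$$J_{ii}=1,\qquad \sum_{j\ne i}|J_{ij}|\le1+\varepsilon,\qquad (\tfrac12-\varepsilon)I\preceq J\preceq(2+\varepsilon)I.$$

## 5 Gaussian analysis setup

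In this section we replace the sweep matrix $H$ in (4.1) by an arbitrary small block-diagonal matrix. We begin with one processor.

**Lemma 5.1.** *Let $0<\eta\le1/20$ be rational, and let $G\in\mathbb Q^{m\times m}$ satisfy $\|G\|\le\eta^4$. One can compute a strictly lower triangular $L\in\mathbb Q^{6m\times6m}$ and a matrix $Q\in\mathbb Q^{6m\times m}$ such that*
$$(I-L)^{-1}L^{\mathsf T}Q=QG,\qquad Q^{\mathsf T}(I-L-L^{\mathsf T})Q=I.$$
*Moreover $\|L\|\le4\eta$ and $\|Q-E\|\le2\eta$, where $E$ consists of columns $4m+1,\dots,5m$ of the identity.*

*Proof.* Put $\theta=\eta^2$, $X=G(I-G)^{-1}$ and
$$\Lambda=2\theta I+(1+\theta)^2(X+X^{\mathsf T}).$$
Then $\|\Lambda-2\theta I\|\le3\theta^2$, so $\Lambda\succ0$. Diagonalize $\Lambda$ by a rational congruence and write each diagonal entry as a sum of four rational squares. This gives $Y\in\mathbb Q^{4m\times m}$ with $Y^{\mathsf T}Y=\Lambda$, and $\|Y\|\le1.5\eta$.

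Next solve the linear equation
$$\theta^{-1}(\Lambda Z^{\mathsf T}+Z\Lambda G)=I-\theta^{-2}(G-G^{\mathsf T}\Lambda G) \tag{5.1}$$
for $Z$. Its left side differs from $2Z^{\mathsf T}$ by at most $4\theta\|Z\|$ in norm, and its right side has norm at most $3$. So the solution is unique and rational, with $\|Z\|\le2$. With block sizes $4m,m,m$, define
$$L=\begin{pmatrix}0&0&0\\(G^{\mathsf T}-\theta Z)Y^{\mathsf T}&0&0\\ZY^{\mathsf T}&\theta I-Z\Lambda&0\end{pmatrix},\qquad Q=\frac1{1+\theta}\begin{pmatrix}Y\\I\\\theta I\end{pmatrix}.$$
The three nonzero blocks of $L$ have norms at most $0.1\eta$, $3\eta$ and $0.3\eta$. Also $\|Q-E\|\le1.5\eta+2\theta\le2\eta$.

We check that
$$L^{\mathsf T}Q=(I-L)QG. \tag{5.2}$$
After multiplying by $1+\theta$, the first block row is $YG$ on both sides, and the third is zero on both sides. The second reads $\theta^2I-\theta\Lambda Z^{\mathsf T}=G-G^{\mathsf T}\Lambda G+\theta Z\Lambda G$, which is (5.1).

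The choice of $\Lambda$ gives $Q^{\mathsf T}Q=I+X+X^{\mathsf T}$. By (5.2), the matrix $N=Q^{\mathsf T}LQ$ satisfies
$$N^{\mathsf T}+NG=(I+X+X^{\mathsf T})G.$$
This equation has a unique solution because $\|G\|<1$. Since $(I+X)G=X$, that solution is $N=X^{\mathsf T}$. Hence $Q^{\mathsf T}(I-L-L^{\mathsf T})Q=I$. $\square$

We now couple the processors. A *reduced model* is a pair $(S,G)$ of rational $m\times m$ matrices whose coordinates are divided among $K$ processors. We require that $G$ be block diagonal, and that $S$ be symmetric with zero diagonal blocks and spectrum in $[-1,\frac12]$. Its update matrices are
$$R_q=S+G^q(I-S). \tag{5.3}$$

**Lemma 5.2.** *Let $(S,G)$ be a reduced model. Let $L$ and $Q$ be block diagonal, with $L$ strictly lower triangular and $\|L\|\le1/5$. Put $D_{\rm bd}=I-L-L^{\mathsf T}$ and suppose $Q^{\mathsf T}D_{\rm bd}Q=I$. Then*
$$J=D_{\rm bd}-D_{\rm bd}QSQ^{\mathsf T}D_{\rm bd} \tag{5.4}$$
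*is positive definite with unit diagonal. There is a basis in which, for every $q$ satisfying $H^qQ=QG^q$,*
$$T_q=\begin{pmatrix}R_q&*\\0&\bar H_q\end{pmatrix},\qquad\|\bar H_q\|\le\tfrac14. \tag{5.5}$$

*Proof.* The second term of (5.4) has zero diagonal blocks. The columns of $D_{\rm bd}^{1/2}Q$ are orthonormal and $S\prec I$, so $J\succ0$.

We have $T_{\rm bl}=QSQ^{\mathsf T}D_{\rm bd}$. Thus $T_{\rm bl}Q=QS$, and (4.1) gives $T_qQ=QR_q$. The range of $T_q-H^q=(I-H^q)T_{\rm bl}$ lies in the range of $Q$. Complete the columns of $Q$ by an orthonormal basis of their orthogonal complement. Then $\bar H_q$ is a compression of $H^q$, and $\|H\|\le\|L\|/(1-\|L\|)\le1/4$. $\square$

**Proposition 5.3.** *Let $(S,G)$ be a reduced model of dimension $m$ with $\|S\|_\infty\le1$ and $\|G\|\le(\varepsilon/(240m))^4$. One can compute $J\in\mathcal M_\varepsilon$, with six variables for each reduced coordinate on each processor, such that (5.5) holds for all $q$. A schedule is stable for $J$ if and only if it is stable for the matrices $R_q$.*

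*Proof.* Apply Lemma 5.1 to each block with $\eta=\varepsilon/(240m)$, and then apply Lemma 5.2. Let $E$ now denote the block-diagonal matrix of the individual embeddings. We have $\|D_{\rm bd}Q-E\|\le11\eta$, so
$$\|J-(I-ESE^{\mathsf T})\|\le8\eta+11\eta(2+11\eta)\le40\eta=\frac{\varepsilon}{6m}.$$
The difference is therefore at most $\varepsilon$ in both the spectral and the maximum row sum norm, which gives $J\in\mathcal M_\varepsilon$. The last claim follows from (5.5), whose off-diagonal block is bounded uniformly in $q$. $\square$

## 6 Convergence with constant schedules

We use reduced models in which $S$ has a simple eigenvalue at $-1$, so that stability depends on the direction in which the sweeps move it. A processor's state persists between outer iterations, which produces unwanted feedback. We cancel this feedback exactly by storing two copies of the state.

### 6.1 A determinant argument and the stable sets

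Let $K\ge3$ and let $f$ be given by (3.1). Let $\omega$ be either the vector $(1)$ or the vector $(1,2)^{\mathsf T}$; the second choice is used in Section 6.2. Each processor has one *core* coordinate for each entry of $\omega$. On the core, set
$$S_{\rm core}=-\frac{(\mathbf1\mathbf1^{\mathsf T}-I_K)\otimes\omega\omega^{\mathsf T}}{(K-1)\|\omega\|^2}.$$
This matrix has the simple eigenvalue $-1$, with positive eigenvector $\mathbf1\otimes\omega$. Its other eigenvalues lie in $[0,\frac12]$. Write $z_k$ for the first core coordinate of processor $k$.

Processor $k$ also holds vectors $u_k,v_k,v_k'\in\mathbb R^d$. The only further nonzero blocks of $S$ equal $\frac12I$ and join $v_k'$ to $u_{k+1}$, with indices modulo $K$.

Let $U_k$ map $g\in\mathbb R^d$ to the local vector with $v_k=v_k'=g$ and all other entries zero, except that $U_K$ also sets $z_K=c^{\mathsf T}g$. Define
$$V_kx=\tfrac52v_k-\tfrac32v_k'+\begin{cases}bz_1,&k=1,\\ \frac34u_k,&k>1,\end{cases}\qquad G_k=U_k(\delta M_k)V_k,$$
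where $\delta>0$ is rational. Since $V_kU_k=I$, we have $G_k^{q_k}=U_k(\delta M_k)^{q_k}V_k$.

**Lemma 6.1.** *If $\|G\|\le1/16$, then $1-\rho(R_q)$ has the same sign as $f(q)$ for every $q\in\mathbb N^K$.*

*Proof.* The matrix $S$ is symmetric and $\|R_q-S\|\le1/8$. By the Bauer–Fike theorem and continuity, exactly one eigenvalue $\lambda$ of $R_q$ lies within $1/8$ of $-1$, and the others have modulus at most $5/8$. In particular $\lambda$ is real. So $1-\rho(R_q)$ has the sign of $1+\lambda$, which is the sign of $\det(I+R_q)$.

Put $\Gamma=(I+S)(I-S)^{-1}$. Then $I+R_q=(\Gamma+G^q)(I-S)$, and $\det(I-S)>0$. The matrix $\Gamma$ is the identity on each $v_k$. On each pair $(v_k',u_{k+1})$ it equals
$$\frac13\begin{pmatrix}5I&4I\\4I&5I\end{pmatrix}\succeq\frac13I.$$
Since $\|G^q\|<1/3$, the non-core principal block of $\Gamma+G^q$ has positive determinant.

To find its Schur complement, fix the core coordinates and solve the non-core rows of $(\Gamma+G^q)x=0$. With $g_k=(\delta M_k)^{q_k}V_kx$, these rows give
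$$v_k=-g_k,\qquad v_k'=-\tfrac53g_k,\qquad u_{k+1}=\tfrac43g_k.$$
Hence $\frac52v_k-\frac32v_k'=0$, and
$$g_1=(\delta M_1)^{q_1}bz_1,\qquad g_k=(\delta M_k)^{q_k}g_{k-1}\quad(k>1).$$
The only nonzero core entry of $G^qx$ can occur in row $z_K$, where it is $c^{\mathsf T}g_K$. So the Schur complement is $\Gamma_{\rm core}$ with $\delta^{q_1+\dots+q_K}f(q)$ added in position $(z_K,z_1)$.

The matrix $\Gamma_{\rm core}$ is positive semidefinite, and its kernel is spanned by a positive vector. Its determinant is therefore zero and all its cofactors are positive. It follows that the determinant of the Schur complement is a positive multiple of $f(q)$. $\square$

**Theorem 6.2.** *Let $K\ge3$ and $\Omega\subseteq\mathbb N^K$. The following are equivalent, and each description can be computed from any other.*

1. *$\Omega$ is the stable set of a rational $J\succ0$ on $K$ processors.*
2. *$\Omega$ is the stable set of some $J\in\mathcal M_\varepsilon$ on $K$ processors.*
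3. *$\Omega=\{q:f_1(q)>0,\dots,f_\ell(q)>0\}$ for finitely many $f_i\in\mathcal F_K$.*

*Proof.* Clearly (2) implies (1). Assume (1). By (4.1), the entries of $T_q$ belong to $\mathcal F_K$. The Schur–Cohn criterion expresses $\rho(T)<1$, for a real $n\times n$ matrix $T$, as the strict positivity of finitely many explicit integer polynomials in its entries. This gives (3).

Assume (3). For each $f_i$, use the construction above with $\omega=(1)$, so that $\|S\|_\infty=1$. Choose $\delta$ small enough for Proposition 5.3. By Lemma 6.1, the resulting model has stable set $\{f_i>0\}$. The direct sum of these models, taken processor by processor, proves (2). $\square$

For example, every finite subset of $\mathbb N^3$ is a stable set, and so is its complement. Taking $f=1-2(q_1^2+q_2^2-q_3^2)^2$ gives a sampler that converges exactly when its counts form a Pythagorean triple.

The theorem fails for $K=2$. There $D_{\rm bd}+A$ is congruent to $J$ through $\operatorname{diag}(I,-I)$. Hence $\rho(T_{\rm bl})<1$, and the sampler is stable once both counts are large.

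**Corollary 6.3.** *For inputs $J\in\mathcal M_\varepsilon$ with a given partition, the following hold.*

1. *For nine processors and some fixed dimension, it is undecidable whether every count vector is stable, and undecidable whether some count vector is stable.*
2. *For each $K\ge3$, deciding whether $(q,\dots,q)$ is stable for every $q\in\mathbb N$ is Turing equivalent to the Positivity Problem.*

*Proof.* For (1), let $f_a(q)=2\Phi(a,q_1-1,\dots,q_9-1)^2-1$. These polynomials use a fixed finite list of monomials, so they have representations of a fixed size. Apply the construction of Theorem 6.2 to $f_a$ and to $-f_a$, and use Fact 3.1.

For (2), a function in $\mathcal F_K$ restricts on the diagonal to a function in $\mathcal F_1$, and every function in $\mathcal F_1$ arises this way. By Theorem 6.2, the problem is equivalent to testing strict positivity in $\mathcal F_1$. If $N$ is a common denominator of the data of $f\in\mathcal F_1$, then $g(q)=N^{q+2}f(q)$ is an integer. Thus $f>0$ is equivalent to $g-1\ge0$, and $f\ge0$ is equivalent to $g+1>0$. $\square$

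### 6.2 All partitions

The guarantee in [1, Theorem 7.6.6] holds for every partition. To obtain a lower bound of the same form, we add variables that make every unintended partition stable.

**Theorem 6.4.** *Fix $K\ge3$ and $d$. There is an algorithm that takes $f\in\mathcal F_K$ of size $d$ and returns $J\in\mathcal M_\varepsilon$ of fixed dimension, with a partition $\mathcal I^*$ into $K$ intervals, having the following property. A partition $\mathcal I$ into any number of intervals is unstable with a constant count vector $q$ if and only if*
$$\mathcal I=\mathcal I^*,\qquad\min_kq_k\ge2,\qquad f(q)\le0.$$

*Proof.* **Construction.** Use the reduced model of Section 6.1 with $\omega=(1,2)^{\mathsf T}$, and choose $\delta$ so that $\|G\|\le\eta^4$. Each $G_k$ has a zero row and column at the second core coordinate. Apply Lemma 5.1 to the remaining coordinates. Represent the second core coordinate by four *guard* variables, with
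$$L_\alpha=\begin{pmatrix}0&0&0&0\\0&0&0&0\\\alpha&-\alpha&0&0\\0&\alpha&-\alpha^2&0\end{pmatrix},\qquad\xi=\frac{(1+\alpha+\alpha^2/2,\,1,\,1,\,1)^{\mathsf T}}{2+\alpha^2/2}$$
in the roles of $L$ and $Q$. The rationals $\alpha,\eta\in(0,1/20]$ will be chosen below. Direct calculation gives
$$\xi^{\mathsf T}(I-L_\alpha-L_\alpha^{\mathsf T})\xi=1,\qquad L_\alpha^{\mathsf T}\xi=\frac{\alpha}{2+\alpha^2/2}(I-L_\alpha)e_1,\qquad L_\alpha^{\mathsf T}e_1=0.$$
So two sweeps annihilate $\xi$.

On each processor take the direct sum of the two constructions. Place guards 1 and 2 first and guards 3 and 4 last. This defines $\mathcal I^*$, and (5.4) defines $J$. If all $q_k\ge2$, then $H^qQ=QG^q$, and Lemmas 5.2 and 6.1 show that $(\mathcal I^*,q)$ is stable exactly when $f(q)>0$. Call all other pairs $(\mathcal I,q)$ *unintended*. We must show that they are stable.

**Reduction to the core.** For any set of pairs $(\mathcal I,q)$, the condition $\sup\rho(T_q)<1$ is open in $J\succ0$. Indeed, there are finitely many partitions, and for each one the powers of $H$ decay geometrically, uniformly near $J$. So $T_q$ is locally bounded and continuous in $J$, uniformly in $q$. The spectral radius is uniformly continuous on bounded sets.

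As $\eta\to0$, the matrix $J$ tends, uniformly in $f$, to an interleaved direct sum $J_\alpha\oplus J'$ that does not depend on $f$. The matrix $J'$ consists of isolated variables and pairs with off-diagonal entry $-\frac12$, so its updates always have $\|T_q\|_\infty\le\frac12$. The matrix $J_\alpha$ has $K$ groups of five variables, namely four guards and the variable representing $z_k$. It is the matrix (5.4) for $S_{\rm core}$, with blocks $0\oplus L_\alpha$ and $1\oplus\xi$.

At $\alpha=0$, the entries of $J_0$ between different groups all equal $w=1/(5(K-1))$, and its other off-diagonal entries vanish. In particular $J\in\mathcal M_\varepsilon$ for small $\alpha$ and $\eta$.

It now suffices to prove $\sup\rho(T_q)<1$ over the unintended pairs for $J_\alpha$, for all small $\alpha>0$. Every interval of $\mathcal I^*$ begins and ends with a guard, so only $\mathcal I^*$ induces the partition into groups. There are two cases.

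**Case 1: a processor meets two groups.** It then contains consecutive variables $i<j$ of $J_\alpha$ from different groups. Take $l$ in a third group. Run the noiseless iteration for $J_0$ from a vector with $\|x\|_\infty\le1$. An update replaces a variable by $-w$ times the sum of the variables outside its group.

In each sweep, $i$ and $j$ read the same value of $x_l$. Substitute the update of $i$ into that of $j$. The coefficient of $x_l$ becomes $-w+w^2$, so every computed value of $x_j$ has modulus at most $1-2w^2$. From the second outer iteration on, every value computed outside the group of $j$ has modulus at most $1-2w^3$. In the third iteration, the group of $j$ reads only such values. Hence $\|T_q^3\|_\infty\le1-2w^3$ for all $q$. Openness gives the claim for small $\alpha$.

**Case 2: each processor meets at most one group.** Let $L$ consist of the guard entries that lie within processors. Let $\chi$ be the diagonal $0$–$1$ matrix marking variables whose processor has count at least two. By (4.1), uniformly in $q$,
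$$W_q=I+L+\chi L^{\mathsf T}+O(\alpha^2).$$
The symmetric matrix $I-J_0$ has the simple eigenvalue $-1$ with eigenvector $e=\mathbf1/\sqrt{5K}$, and its other eigenvalues lie in $[0,\frac12]$. Only the eigenvalue $\lambda$ of $T_q=I-W_qJ_\alpha$ near $-1$ can cause instability. It is real, and first-order perturbation gives
$$\lambda=-1-e^{\mathsf T}(J_\alpha-J_0)e-\frac{2\alpha}{5K}\sum_ks_k+O(\alpha^2). \tag{6.1}$$
Here $\alpha s_k$ is the sum, to first order, of the entries of $L+\chi L^{\mathsf T}$ in group $k$.

Over an interval of guards, the first-order sum of the entries of $L_\alpha$ is $\alpha$ for $\{1,2,3,4\}$, is $-\alpha$ for $\{2,3\}$, and is zero otherwise. Therefore $s_k=2$ if group $k$ is undivided and has count at least two, and $s_k\le1$ in every other case.

When all $s_k=2$, Lemma 5.2 with $G=0$ gives $\lambda=-1$ exactly. Subtracting this instance of (6.1), every unintended pair satisfies
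$$\lambda\ge-1+\frac{2\alpha}{5K}-O(\alpha^2),$$
uniformly in $q$. This proves the claim.

Finally, fix $\alpha$ and then $\eta$ sufficiently small. They depend only on $K$, $d$ and $\varepsilon$, so they are constants of the algorithm. $\square$

**Corollary 6.5.** *In some fixed dimension, the set of $J\in\mathcal M_\varepsilon$ that are stable for every partition into intervals and every constant count vector is not recursively enumerable. In particular, it is undecidable.*

*Proof.* Apply Theorem 6.4 to $2\Phi(a,q_1-2,\dots,q_9-2)^2-1$. The resulting model belongs to the set exactly when $\Phi(a,\cdot)$ has no nonnegative integer zero. The values of $a$ with a zero are enumerable, so by Fact 3.1 those without one are not. $\square$

Thus every sound criterion based on finite, checkable certificates, such as the scaling vector in [1], misses some of these stable models.

## 7 Time-varying schedules

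We now fix the partition and ask whether every bounded schedule is stable, as in [1, Theorem 7.6.7].

### 7.1 Weakly dominant models

Join $i\ne j$ by an edge when $J_{ij}\ne0$. An edge is *internal* if its endpoints share a processor. A connected component is *exceptional* if it has no internal edge and the corresponding principal submatrix of $2D-J$ is singular. For rational $J$ this can be tested in polynomial time. The next proof adapts Taussky's argument for irreducibly dominant matrices [17].

**Theorem 7.1.** *Let $J\succ0$ be weakly dominant and fix a partition. If some component is exceptional, no schedule is stable. Otherwise every bounded schedule is stable.*

*Proof.* Components evolve separately, so assume the graph is connected. After rescaling by $r$, the linear part of a single update is
$$x_i\leftarrow\sum_{j\ne i}w_{ij}x_j,\qquad w_{ij}=-\frac{r_jJ_{ij}}{r_iJ_{ii}},\qquad\sum_{j\ne i}|w_{ij}|\le1.$$
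The signs $s_{ij}=\operatorname{sgn}w_{ij}$ are symmetric. If there is no internal edge, then $T_q=I-D^{-1}J$ for all $q$. Its eigenvalues lie in $[-1,1)$, and $-1$ occurs exactly when $2D-J$ is singular.

Now let $a$ be an endpoint of an internal edge. Run any schedule from $\|x^{(0)}\|_\infty\le1$, so that all values have modulus at most one. If an update of $i$ returns $\sigma=\pm1$, then $\sum_j|w_{ij}|=1$ and the value read from each neighbor $j$ was $s_{ij}\sigma$. For outer iterations $t\ge2$, this has two consequences.

(a) *If $i$ lies on an internal edge and an update of $i$ in iteration $t$ returns $\sigma=\pm1$, then $x_i^{(1)}=\dots=x_i^{(t-1)}=\sigma$.* The endpoints $i,j$ of that edge are updated alternately. So the value $s_{ij}\sigma$ read from $j$ was computed from the preceding value of $i$, which must have been $\sigma$. Now repeat.

(b) *If $|x_i^{(t)}|=1$, then $x_j^{(t-1)}=s_{ij}x_i^{(t)}$ for every neighbor $j$.* The value read from $j$ is either $x_j^{(t-1)}$ itself or was computed on the same processor in iteration $t$. In the latter case, apply (a) to $j$.

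Suppose $\|x^{(2n+1)}\|_\infty=1$. Apply (b) along a path to $a$, and then apply (a). This gives $x_a^{(1)}=\dots=x_a^{(n+1)}=\sigma$ for some $\sigma=\pm1$. For any walk of length $\ell\le n$ from $a$ to $j$, apply (b) starting at time $\ell+1$. It shows that $x_j^{(1)}$ equals $\sigma$ times the product of the signs along the walk.

Hence $y=x^{(1)}$ has entries $\pm1$ and satisfies $y_j=s_{ij}y_i$ on every edge. Each $y_i$ is a computed value, so every row has $\sum_j|w_{ij}|=1$. It follows that $y_i=\sum_jw_{ij}y_j$ for all $i$, that is, $J\operatorname{diag}(r)y=0$. This contradicts $J\succ0$.

Every product of $2n+1$ updates is therefore a strict contraction in the rescaled maximum norm. A bounded schedule uses only finitely many such products, so it is stable. $\square$

### 7.2 Nearly dominant models

In the next construction, the residue of a processor's count selects a transition of an automaton. The size of the count controls a damping term, which dominates all second-order errors but becomes negligible for large counts.

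**Theorem 7.2.** *There is a partition of 840 variables among three processors for which it is undecidable whether a given $J\in\mathcal M_\varepsilon$ is stable under every bounded schedule. This holds even under the promise that one of the following is true.*

1. *Every bounded schedule is stable.*
2. *For some periodic schedule in which the three processors always use equal counts, the product of the updates over a period has spectral radius greater than one.*

*Proof.* **Idempotent matrices.** Take an instance of Fact 3.2, and call it *accepting* if the product $P$ exists. Following [11], put $P_5=7\pi e^{\mathsf T}$. In an accepting instance, $P_5P$ has the eigenvalue $7e^{\mathsf T}P\pi>1$. In a non-accepting instance, every product containing $P_5$ has the form $7\beta P'\pi e^{\mathsf T}P''$, with $P',P''$ stochastic and $0\le\beta\le1$. All products of $P_1,\dots,P_5$ then have induced $1$-norm at most $7$.

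On $\mathbb R^7\oplus\mathbb R^7$ define the idempotents
$$\Pi_0(x,y)=(x+y,0),\qquad\Pi_j(x,y)=(0,y+P_jx)\quad(1\le j\le5).$$
We have $\Pi_0\Pi_j(x,0)=(P_jx,0)$. So in an accepting instance, some product of the $\Pi_j$ has spectral radius greater than one.

Any product of the $\Pi_j$ maps each summand into a single summand by a product of the $P_j$. In a non-accepting instance its $1$-norm is therefore at most $7$, and its spectral norm is at most $7\sqrt{14}<27$.

**The model.** Let $M$ be the Kronecker product of $I_{14}$ with the direct sum of a $6\times6$ cyclic shift and the scalar $\frac12$. Then $M$ has size $98$ and $\|M\|=1$. Choose rational matrices $b$ and $c$ such that
$$cM^qb=\tfrac32\big((1+2^{-q})I-\Pi_{q\bmod6}\big).$$
The shift produces the periodic part and the scalar produces $2^{-q}$. Put
$$U=\begin{pmatrix}c\\I\end{pmatrix},\qquad V=\begin{pmatrix}b&I-bc\end{pmatrix},$$
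so that $VU=I$.

Each processor holds a vector in $\mathbb R^{14}$, and on these vectors $S=-\frac12(\mathbf1\mathbf1^{\mathsf T}-I_3)\otimes I_{14}$. Processor 1 holds $98$ more coordinates, on which $S$ vanishes. Set $G_1=\delta UMV$ and $G_2=G_3=0$. This reduced model has dimension $140$.

Take a rational $\kappa\ge2\|U\|\|V\|$ and a positive rational $\delta\le1/(6000\kappa^2)$ small enough for Proposition 5.3. We obtain $J\in\mathcal M_\varepsilon$ of dimension $840$. The reduced update depends only on the first processor's count, which we now call $q$. Since $G_1^q=\delta^qUM^qV$, we have $\|R_q-S\|\le\kappa\delta^q$.

Write a state in orthonormal coordinates $(u,y)$. Here $u$ parametrizes the $(-1)$-eigenspace $\{(u,u,u,0)/\sqrt3\}$ of $S$, and $y$ its orthogonal complement, where $S$ has norm $\frac12$. The $uu$ block of $R_q$ is
$$-I+\tfrac23\delta^qcM^qb=-\Big[\big(1-\delta^q(1+2^{-q})\big)I+\delta^q\Pi_{q\bmod6}\Big]. \tag{7.1}$$
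The off-diagonal blocks have norm at most $\kappa\delta^q$, and the $yy$ block has norm at most $3/4$.

**Non-accepting instances.** Let $\|u\|_*=\sup_\Xi\|\Xi u\|$, where $\Xi$ ranges over all products of the $\Pi_j$, including the identity. Then $\|u\|\le\|u\|_*\le27\|u\|$, and each $\Pi_j$ is nonexpansive in this norm. If $(u',y')=R_q(u,y)$, then (7.1) gives, entrywise,
$$\begin{pmatrix}\|u'\|_*\\\|y'\|\end{pmatrix}\le\begin{pmatrix}1-(\delta/2)^q&27\kappa\delta^q\\27\kappa\delta^q&3/4\end{pmatrix}\begin{pmatrix}\|u\|_*\\\|y\|\end{pmatrix}.$$
This symmetric nonnegative matrix has norm less than one, because our choice of $\delta$ ensures $\frac14(\delta/2)^q>(27\kappa\delta^q)^2$ for all $q\ge1$. So every $R_q$ is a strict contraction in the common norm $(\|u\|_*^2+\|y\|^2)^{1/2}$. A bounded schedule uses finitely many of them, and (1) follows from Proposition 5.3.

**Accepting instances.** Fix $j$ and $s>0$. Let $q\to\infty$ with $q\equiv j\pmod6$, and put $\tau=\delta^q$. The eigenvalue $-1$ of $S$ is separated from the rest of its spectrum. So $R_q$ has invariant subspaces that are graphs, over the $u$ and $y$ spaces, of maps of norm $O(\tau)$. The associated similarity $I+O(\tau)$ makes $R_q$ block diagonal and changes its diagonal blocks by $O(\tau^2)$.

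By (7.1), the first block becomes $-[I+\tau(\Pi_j-I)+o(\tau)]$. For the even integer $\ell=2\lceil s/(2\tau)\rceil$, we obtain
$$R_q^\ell\longrightarrow\begin{pmatrix}\exp(s(\Pi_j-I))&0\\0&0\end{pmatrix}.$$
Idempotence gives $\exp(s(\Pi_j-I))=\Pi_j+\exp(-s)(I-\Pi_j)$. Letting $s\to\infty$ shows that $\Pi_j\oplus0$ lies in the closure of the semigroup generated by the $R_q$.

That closure is itself a semigroup, so it contains a matrix of spectral radius greater than one. By continuity, some finite product of the $R_q$ also has spectral radius greater than one. Repeat its counts periodically on all three processors. By (5.5), alternative (2) holds.

The two alternatives exclude each other, so the theorem follows from Fact 3.2. $\square$

## 8 Summary

We have shown how far the stability theorems of [1] can be turned into exact tests by relaxing dominance:

1. For weakly dominant models with a fixed partition, stability under bounded schedules has a simple characterization (Theorem 7.1).
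2. With any slack $\varepsilon>0$, stability under all bounded schedules is undecidable on three processors (Theorem 7.2).
3. With the same slack, stability under all interval partitions and all constant count vectors has no complete system of certificates (Corollary 6.5).
4. On three or more processors, the stable sets of rational models are exactly the finite intersections of sets $\{f>0\}$ with $f\in\mathcal F_K$, and all of them occur arbitrarily close to dominance (Theorem 6.2).

These results concern exact conditions. In our examples the exact block update is marginally stable, so the stability margins vanish as the counts grow, and useful sufficient conditions beyond dominance are not excluded. For one constant count shared by all processors, we prove equivalence with the Positivity Problem and do not prove undecidability. We also leave open the version of Theorem 7.2 in which the bound on the counts is given in advance.
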